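# Wake-Up Chaos in Explicit Gaussian Point-Process Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When bursts of events are separated by long silences, the explicit Gaussian point-process filter can amplify an error in its initial state from one wake-up to the next. We locate the threshold for this effect on sufficiently sparse streams of bounded i.i.d. counts. Let $q$ be the per-bin state variance and $G$ the geometric mean of the burst size. If $qG\le2.99999$, any two runs on the same counts merge exponentially fast. If $qG\ge3.00001$, the filter has a positive Lyapunov exponent, and any two distinct initial states give opposite extreme predictions in a positive fraction of bins. This limits the single wake-up theory of Qin and Wang. Above the threshold, every crossing index computed from the counts mislabels a positive fraction of bursts, for all initial states but at most one. The implicit filter forgets its initial state on both sides of the threshold.

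**Index Terms:** Extended Kalman filter, filter stability, implicit update, Lyapunov exponents, point processes.

## I. Introduction

Gaussian point-process filters summarize a count stream by a mean and a variance for the log rate. The update is either explicit, as in the extended Kalman filter [2], [3], or implicit, through the posterior mode [4]. Qin and Wang [1] analyzed one long silence followed by a wake-up. They showed that the variance grows by about $q/3$ per silent bin, that the explicit filter then overshoots exponentially, and that it cools by about one nat per bin. They also gave a crossing index that can be computed before the data are seen.

Whether such predictions survive repeated wake-ups depends on whether the filter forgets its initial state, a property called invertibility [5]. The sufficient conditions in [6], [7] assume a static gain and, for explicit updates, a Lipschitz score. Neither holds here. Extended Kalman filters are known to fail from some initial states [8]. The closest result to ours is Sorokin's [9]: in two scalar volatility models with continuous noise, the sign of a Lyapunov exponent decides invertibility. That exponent is the mean of a scalar log derivative. Ours is the growth rate of a matrix product with rare, severe cancellations, driven by discrete noise.

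We obtain four results:

- Cooling and silence are governed by a single analytic clock (Proposition 1).
- Perturbations grow at a logarithmic rate within $3\times10^{-6}$ of $\log(qG/3)$ per wake-up (Proposition 2).
- Below the threshold, all runs merge. Above it, no two distinct runs merge, and every count-based crossing index has a positive error rate (Proposition 3 and Corollary 1).
- The implicit filter forgets on both sides of the threshold (Proposition 4).

We use the silence law of [1] as an input. The reduction of a kicked system to a phase follows the idea of [10]. Tracking a tangent direction and bounding its rare losses follows [11], with a discrete-noise version in [12]. Those two works assume large expansion, which is unavailable near a threshold. The repulsion of nearby runs by a positive exponent is a classical principle [13]. Appendices A–E contain the complete proofs.

## II. Model, Filters, and Forgetting

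This section specifies the two filters, the input stream, and the meaning of forgetting. Fix a bin width $\Delta$ and a per-bin variance $q=q_c\Delta>0$. From a state $(\theta,V)$, put $V^-=V+q$ and let $s=\Delta e^\theta$ be the predicted count. A count $C$ gives

$$\text{E:}\quad V^+=\frac{V^-}{1+V^-s},\qquad \theta^+=\theta+V^+(C-s),\tag{1}$$

$$\text{I:}\quad \theta^+=\theta+V^-(C-\Delta e^{\theta^+}),\qquad V^+=\frac{V^-}{1+V^-\Delta e^{\theta^+}}.\tag{2}$$

We use the normalized state $\zeta=(x,u)=(\log(qs),V/q)\in\mathbb R\times[0,\infty)$. Statements refer to E unless I is named.

The counts are i.i.d. A bin is empty with probability $1-p$. Otherwise it holds a *burst* distributed as $B$, a random variable with finitely many positive integer values. Put

$$\beta=qB/3,\qquad \chi=\mathbb E\log\beta=\log(qG/3),\qquad \sigma=3\times10^{-6}.$$

"For small $p$" means for all $0<p<p_0$, where $p_0$ depends only on $q$ and the law of $B$.

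Two runs on the same counts *merge* if their distance tends to zero exponentially fast. A burst *crosses* if the predicted count is below its size before the update and above it afterwards. This is a crossing from below in the sense of [1, Cor. 1], with resumed rate $C/\Delta$.

## III. Silence

In silence, the filter retains essentially one number from its past. By [1, Prop. 1 and App. B], after $n$ empty bins from any fixed state,

$$u_n=\frac n3\mp\frac2{15}\log n+\text{const}+o(1),\qquad e^{x_n}u_n^2=\frac23+O(1/n),\tag{3}$$

with the upper sign for E and the lower sign for I. For E, write the constant as $\tau(\zeta)/3$. An empty bin increases $\tau$ by exactly one, so we call $\tau$ the *clock*.

**Proposition 1 (Clock after a peak).** *The function $\tau$ is real analytic. There is an analytic $\psi$ with $\psi(t+1)=\psi(t)+1$ such that, as $x\to\infty$, uniformly in $u\ge0$,*

$$\tau(x,u)=-\psi(x)+o(1),\qquad \nabla\tau(x,u)=(-\psi'(x),0)+o(1).$$

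*Moreover, $\sup|\psi'-1|<2.2\times10^{-6}$.*

*Sketch:* The silent recursion preserves a complex sector of angle $11/4$. Hence $\psi$ extends to a strip of that half-width, with nonnegative imaginary part in the upper half. This forces its Fourier coefficients to be very small.

An extra nat of overshoot therefore delays the clock by almost exactly one bin.

## IV. Repeated Wake-Up

A wake-up converts a clock difference into a peak difference, and cooling converts it back. If two clocks differ by $\delta$, the silent variances differ by about $q\delta/3$. The next burst separates the log rates by $\beta\delta$, and the new clock difference is about $-\beta\delta$.

Let $D_n$ be the derivative of the state after $n$ bins with respect to the initial state. The filter completes about $pn/(1+\mathbb E\beta)$ wake-ups in that time, because the remaining bursts mostly arrive during cooling.

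**Proposition 2 (Growth per wake-up).** *For small $p$, every initial state, and every $v\ne0$, almost surely all limit points of*

$$\frac{1+\mathbb E\beta}{pn}\log\|D_nv\|$$

*lie in $[\chi-\sigma,\chi+\sigma]$.*

*Sketch:* The difficulty is the lower bound. A burst near the end of cooling can turn the perturbation into a direction that the next cooling contracts, with a logarithmic loss of order up to $p^{-2}$. This needs two timing coincidences and has probability $O(p^2)$, so it could cancel the mean gain. Analyticity confines the effect to finitely many cooling phases. The logarithmic terms in the peak height prevent the phase from concentrating there.

**Proposition 3 (Forgetting threshold).** *For small $p$, the following hold.*

1. *If $\chi<-\sigma$, any two runs merge almost surely.*
2. *If $\chi>\sigma$, then for every $H>0$ there is $\rho>0$ with the following property. For any two distinct initial states, almost surely, the bins in which one run has $x>H$ and the other has $x<-H$ have lower density at least $\rho$.*

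For example, take $q_c=0.02$/s and $\Delta=1$ s, values used in [1]. Sufficiently rare bursts of 149 events erase the initial state. With bursts of 151 events, every initial difference eventually produces arbitrarily large disagreements.

A *count-based index* is any measurable rule that labels each burst as crossing or not. It may use the entire count sequence, including the future. Let $e_n(\zeta)$ be the expected fraction of the first $n$ bursts that it mislabels when the filter starts at $\zeta$.

**Corollary 1 (Lower bound for crossing indices).** *If $\chi>\sigma$ and $p$ is small, there is $\rho>0$ such that every count-based index satisfies $\limsup_ne_n(\zeta)\ge\rho/2$ for all $\zeta$, with at most one exception.*

Knowing the initial state to finitely many digits does not help, since all states with those digits share one rule. The index of [1] remains exact when evaluated at the filter's current state. Above the threshold, that state cannot be recovered from the counts and an approximate initialization.

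## V. The Implicit Update

The implicit update nearly resets the state at each isolated burst, so it does not amplify clock differences.

**Proposition 4 (Implicit forgetting).** *For every $q$ and every bounded burst law, and for small $p$, any two runs of I merge almost surely.*

*Sketch:* The states just after bursts lie in a compact convex set. On it, a gap of $j$ bins ending in a burst has Lipschitz constant $O(1/j)$.

## VI. Conclusion

On sparse streams, the counts asymptotically determine the explicit filter's state when $qG\le2.99999$. When $qG\ge3.00001$, no refinement of a count-based crossing index can have vanishing error. The results leave the band $|\chi|\le\sigma$ undecided, give no explicit $p_0$, and do not cover unbounded burst sizes.

## Appendix A: Conventions

This appendix records the one-step identities. We use the maximum norm and its operator norm. Let $c_-$ and $c_+$ be the smallest and largest values of $qB$. Constants $K$ may change between occurrences and never depend on $p$. A *word* is a finite count sequence of positive probability.

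With $z=e^x$ and $c=qC$, update (1) is the map $F_c$ given by

$$u'=\frac{u+1}{1+(u+1)z},\qquad x'=x+u'(c-z).$$

Put $F=F_0$, $d=u'z\in(0,1)$, and $r=1-d=u'/(u+1)$. Then $F_c=S_c\circ F$, where $S_c(x,u)=(x+cu,u)$, and

$$DF=\begin{pmatrix}r+d^2&-zr^2\\-u'd&r^2\end{pmatrix},\qquad \det DF=r^3.\tag{4}$$

Let $Y=zu(u+1)$. The set $\mathcal A=\{Y\ge1/3\}$ is closed, and it is convex because $\log Y$ is concave in $(x,u)$.

**Lemma 1.** *(a) For $\zeta\ne\tilde\zeta$ and $0\le c\le c_+$,*

$$\left|\log\frac{\|F_c\zeta-F_c\tilde\zeta\|}{\|\zeta-\tilde\zeta\|}\right|\le K(1+\|\zeta\|+\|\tilde\zeta\|).$$

*In particular, $F_c$ is injective. (b) Every orbit enters $\mathcal A$ and stays there.*

*Proof:* (a) The upper bound follows from (4). For the lower bound, let $x\ge\tilde x$. Since $u'(z-\tilde z)\le d(x-\tilde x)$, subtracting the updates gives

$$r(x-\tilde x)\le|x'-\tilde x'|+|c-\tilde z||u'-\tilde u'|,\qquad r\tilde r|u-\tilde u|\le|u'-\tilde u'|+\tilde u'(x-\tilde x).$$

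Now use $1/r=1+(u+1)z$ and $u'\le u+1$ for both states.

(b) Put $Y_0=\min(Y,1/3)$. Since $du=rY$,

$$Y'\ge e^{-d}d(u'+1)=e^{-d}\{1-(1-Y)r^2\}\ge e^{-d}\{Y_0+(1-Y_0)d\}.$$

With $e^d\le1+(e-1)d$, this gives $Y'\ge Y_0+d/30$. Thus $\mathcal A$ is invariant, and an orbit that avoids it has $\sum d<\infty$. But then $x'\ge x-d$ keeps $x$ bounded below, and $d\ge z/(1+z)$ contradicts summability. ∎

## Appendix B: Silence

This appendix differentiates the silence law, follows perturbations through silence and cooling, and proves Proposition 1.

### A. Differentiating the silence law

**Lemma 2.** *The clock is real analytic. In silence, locally uniformly in the initial state and together with first derivatives,*

$$u_n-\frac n3+\frac2{15}\log n\to\frac\tau3,\qquad x_n+2\log n\to\log6.\tag{5}$$

*The same holds for I, with $-2/15$ in place of $2/15$ and its own limit function.*

*Proof:* Put $y=zu^2$. For either update, a silent step has the form

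$$u'=u+1-y+\frac{f_1(1/u,y)}u,\qquad y'=y+\frac{y(2-3y)}u+\frac{f_2(1/u,y)}{u^2},$$

with $f_1,f_2$ holomorphic near $(0,2/3)$. Fix a real orbit. By (3), on the complex polydisc $|u-u_n|\le1$, $|y-y_n|\le n^{-3/2}$, the Jacobian in $(u,y)$ is

$$\begin{pmatrix}1+O(n^{-2})&O(1)\\O(n^{-3})&1-(6+o(1))/n\end{pmatrix}.$$

Let a complex orbit differ from it by $(\delta u_n,\delta y_n)$, and put $a_n=\max(|\delta u_n|,n^{3/2}|\delta y_n|)$. For large $n$, while $a_n\le1$,

$$a_{n+1}\le(1+Kn^{-3/2})a_n,\qquad |\delta u_{n+1}-\delta u_n|\le Kn^{-3/2}a_n.$$

The product of these growth factors converges. Hence, on a small complex neighborhood of the initial state, $a_n\le1$ for all large $n$. There $\delta u_n$ converges uniformly, and $\delta x_n=\delta(\log y_n-2\log u_n)$ tends uniformly to zero. Weierstrass's theorem gives analyticity and convergence of derivatives. ∎

### B. Ordered perturbations

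Call a nonzero tangent vector $v=(\xi,\eta)$ *ordered* if $\xi\eta\le0$. Write $v_n=(\xi_n,\eta_n)=DF^n(\zeta)v$. The *ordering time* $J(\zeta,v)\le\infty$ is the first $n\ge0$ at which $v_n$ is ordered. By (4), $DF$ maps the nonzero vectors of each quadrant $\pm\{\xi\ge0\ge\eta\}$ into the interior of that quadrant.

**Lemma 3.** *Let $\zeta$ range over a compact set.*

- *(a) $\|v_n\|\ge(n+1)^{-K}\|v\|$.*
- *(b) There is $n_0$ such that $|\xi_n|\le c_-|\eta_n|/2$ whenever $n>J+n_0$.*
- *(c) If $\nabla\tau(\zeta)v\ne0$, then $J$ is bounded near $(\zeta,v)$.*

*Proof:* (a) Lemma 2 bounds $\|DF^n\|$ and gives $-\log r_i\le(u_i+1)z_i\le K/(i+1)$. Apply (4) and the $2\times2$ inequality $\|M^{-1}\|\le2\|M\|/|\det M|$.

(b) Along the silence, (4) tends uniformly to the map $(\xi,\eta)\mapsto(\xi,\eta-2\xi/3)$. For $k\ge2$, the $k$th power of this map sends ordered unit vectors to vectors with $|\eta|\ge1$ and $|\xi|\le3|\eta|/(2k)$. Fix $k\ge\max(2,6/c_-)$ and apply this to the last $k$ steps, taking $n_0$ large.

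(c) If $J=\infty$, we may assume $\xi_n,\eta_n>0$ at a given step. The next vector cannot have both entries negative, since $\xi_{n+1}=r_n\xi_n-z_n\eta_{n+1}$. So both stay positive, and $\eta_{n+1}\le r_n^2\eta_n$. Since $x_n\to-\infty$, we have $\sum d_n=\infty$, and therefore $\eta_n\to0$. By (5), $\nabla\tau(\zeta)v=0$.

If instead $J<\infty$, then $\xi_{J+1}\eta_{J+1}<0$. This is an open condition, so $J$ is locally bounded. ∎

If $\xi\eta>0$ or $|\xi|\le c_-|\eta|/2$, a burst causes no cancellation:

$$|\xi+c\eta|\ge\max(|\xi|,c_-|\eta|/2)\qquad(c\ge c_-).\tag{6}$$

### C. Cooling

Put $\Pi=\operatorname{diag}(1,0)$.

**Lemma 4.** *Let $R$ be large. Suppose that $n\ge1$ consecutive steps, with $0\le c\le c_+$, all start at $x\ge R$. Each lowers $x$ by an amount in $[1/2,1)$. Their composition sends $(x_0,u_0)$ to $(x_0-n,0)+O(e^{-R})$ and has derivative $\Pi+O(e^{-R})$, uniformly in $n$ and $u_0$.*

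*Proof:* Since $r,u'\le e^{-x}$, one step equals $(x-1,0)+O(e^{-x})$ and has derivative $\Pi+O(e^{-x})$. The errors sum to $O(e^{-R})$, and $\Pi$ is idempotent with norm one. ∎

### D. Proof of Proposition 1

*Step 1: an invariant sector.* Let $h=11/4$, so that $\tan(h/2)<2h$. Let $\mathcal P$ be the class of holomorphic functions on $|\operatorname{Im}t|<h$ that are real on $\mathbb R$ and have nonnegative imaginary part above it. We claim that, for real $u\ge0$, the first coordinate of $F^n(\cdot,u)$ and the negative of the second belong to $\mathcal P$.

Put $P=1/(1+u)$, and suppose inductively that $\operatorname{Im}x$ and $\arg P$ lie in $[0,h)$. This sector is convex, so it contains $1/u'=P+z\ne0$, and also $1/(1+u')$. Write $z/P=ae^{i\omega}$ with $a>0$ and $\omega=\operatorname{Im}x-\arg P$. Then

$$\operatorname{Im}x-\operatorname{Im}x'=\operatorname{Im}\frac z{P+z}=\frac{a\sin\omega}{1+2a\cos\omega+a^2}.$$

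This lies between $0$ and $\frac12\tan(\omega/2)$, hence between $0$ and $\omega$. So $\operatorname{Im}x'$ lies between $\operatorname{Im}x$ and $\arg P$. Induction and conjugation prove the claim.

A sequence in $\mathcal P$ that converges pointwise on $\mathbb R$ converges locally uniformly in the strip. To see this, pass to the disc by $w=\tanh(\pi t/(4h))$ and write $f=\sum a_kw^k$. Rogosinski's inequality for typically real functions [14, Ch. 2] states that $|a_k|\le ka_1$. Thus $f(1/10)-f(0)\ge a_1/20$. The sequence is therefore locally bounded, and Vitali's theorem applies.

*Step 2: the cooling curve.* By Lemma 4, $F^n$ is Lipschitz uniformly in large $n$ where $x-n$ stays in a bounded interval, because all but boundedly many of its steps start above $R$. The lemma also gives $F^m(t+n+m,u)=(t+n,0)+O(e^{-n})$ for all $m\ge1$. Hence $F^n(t+n,u)$ is Cauchy, with a limit $\gamma(t)$ independent of $u$.

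By Step 1, $\gamma$ is analytic and the $t$-derivatives converge, along any sequence of values of $u$. The $u$-derivative is $O(e^{-n})$. Thus, locally uniformly in $t$ and uniformly in $u$,

$$F^n(t+n,u)\to\gamma(t),\qquad DF^n(t+n,u)\to\begin{pmatrix}\gamma'(t)&0\end{pmatrix}.\tag{7}$$

Also $F\gamma(t)=\gamma(t-1)$. By Lemmas 2 and 4, the first coordinate of $\gamma(t)$ tends to $\pm\infty$ as $t\to\pm\infty$.

Set $\psi=-\tau\circ\gamma$, so that $\psi(t+1)=\psi(t)+1$. The identity $\tau=\tau\circ F^n-n$ and (7) give both asymptotic formulas.

*Step 3: Fourier coefficients.* By (5), $\psi(t)$ is the pointwise limit of $-3u(\gamma(t-n))+n-\frac25\log n$, where $u(\cdot)$ denotes the second coordinate. Hence $\psi\in\mathcal P$. Write $\psi(t)=t+\sum_kb_ke^{2\pi ikt}$.

For $0<y<h$, the periodic function $\operatorname{Im}\psi(t+iy)$ is nonnegative and has mean $y$. Its $k$th Fourier coefficient, for $k\ne0$, is $ib_k\sinh(2\pi ky)$, whose modulus is therefore at most $y$. Letting $y\uparrow h$,

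$$|\psi'-1|\le\sum_{k\ge1}\frac{4\pi kh}{\sinh(2\pi kh)}<2.2\times10^{-6}.$$

Here the first term is below $2.17\times10^{-6}$ and the others sum to less than $10^{-12}$. ∎

## Appendix C: Repeated Wake-Up

This appendix proves Proposition 2. Put $\sigma_1=2.5\times10^{-6}$.

*Step 1: cycles.* We choose a large $R\ge\log c_+$ and then a large $U$, both independent of $p$. A burst is a *wake* if $u'\ge U$. In $\mathcal A$, a wake gives

$$x'\ge c_-u'-\log\{3u'(u'+1)\}>R.$$

A *cycle* ends at the first bin after its wake with $x\le R$. The next cycle then starts in

$$\Sigma=\mathcal A\cap\{R-1\le x\le R,\ u\le1\}.$$

Bursts that precede the wake of a cycle are *early*. A burst raises $x$ only if $z<c$. Hence the state after an early burst lies in the compact set

$$\mathcal K=\mathcal A\cap\{x\le R+c_+U,\ u\le U\}\supset\Sigma.$$

A *gap* is the number of bins up to and including the next burst. By Lemma 2, there is $T$ such that every gap longer than $T$ started in $\mathcal K$ ends in a wake. With Lemmas 1(b) and 4, this shows that every orbit almost surely completes a first wake and cooling. We number the subsequent cycles $1,2,\ldots$, and let $\mathcal F_i$ be the history at the end of cycle $i$. All estimates for one cycle are uniform in its starting state and vector.

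Let a cycle have $N$ early bursts and gaps $j_0,\ldots,j_N$ up to the wake, and put $j=j_N$. Then $\Pr(N\ge i)\le(Tp)^i$. On $\{N\ge i\}$, the gap $j_i$ is conditionally geometric with parameter $p$. For $Tp\le1/2$ and $f\ge0$, it follows that

$$\mathbb E[f(j);N\ge1]\le2Tp\,\mathbb Ef(j_0).\tag{8}$$

The size of the wake burst is independent of $(N,j)$, and $\beta$ below refers to that burst. By (5) and Lemma 4, the cycle length is

$$L=(1+\beta)j+O(N+\log(1+j)),\qquad \mathbb EL=\frac{1+\mathbb E\beta+o(1)}p\quad(p\downarrow0).\tag{9}$$

For fixed $p$, $L$ has uniformly exponential tails, so $L_i=O(\log i)$ almost surely. Within a cycle, $\|\zeta\|\le KL$. By Lemma 1(a), the derivative of any part of the cycle and its inverse have norm at most $e^{KL^2}$.

We use the following form of the martingale strong law. If adapted variables $X_i$ have bounded second moments, then $\sum_{3\le i\le n}(X_i-\mathbb E[X_i\mid\mathcal F_{i-3}])=o(n)$ almost surely. Applied to $L_i^3$, it gives a constant $Q_p$, independent of the initial state, such that

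$$\limsup_n\frac1n\sum_{k\le n}(1+\|\zeta_k\|)^2\le Q_p\quad\text{almost surely}.\tag{10}$$

*Step 2: cycles without early bursts.* Let $M$ be the derivative of a cycle, with its counts held fixed. Lemmas 2 and 4 give $\|M\|\le K^{N+1}$. If $N=0$, then $j\ge U-1$, and

$$M=(\Pi+O(e^{-R}))\left\{\begin{pmatrix}\beta\\1/3\end{pmatrix}\nabla\tau(\zeta)+o(1)\right\}\qquad(U\to\infty).$$

By Proposition 1, choosing $R$ and then $U$ large makes $M$ as close to $-\beta\psi'(x)\Pi$ as we wish. Call $v=(\xi,\eta)$ *flat* if $|\eta|\le|\xi|$. We may then assume that, when $N=0$, $M$ preserves flatness and

$$\|M\|\le\beta e^{\sigma_1},\qquad \|Mv\|\ge\beta e^{-\sigma_1}\|v\|\quad\text{for flat }v.\tag{11}$$

The strong law now gives, almost surely,

$$\limsup_n\frac1n\sum_{i\le n}\log\|M_i\|\le\chi+\sigma_1+O(p).\tag{12}$$

*Step 3: losses.* Put $\ell=\log(\|Mv\|/\|v\|)$. Let $J_i$ be the ordering time of the state and vector after the $i$th early burst, with $J_0$ taken at the start of the cycle. The wake is *exceptional* if $J_N\le j\le J_N+n_0$, where $n_0$ comes from Lemma 3(b) on $\mathcal K$.

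At a nonexceptional wake, (6) applies. For $R$ large, depending only on $c_\pm$, cooling sends $(\xi+c\eta,\eta)$ to a flat vector of norm at least $|\xi+c\eta|/2$. Lemma 3(a) bounds the loss in the preceding silence. At an exceptional wake, the last gap and the cooling comprise $O(j)$ steps with $\|\zeta\|=O(j)$, so Lemma 1(a) bounds the loss by $Kj^2$. Each early gap costs at most $K$. Therefore

$$-\ell\le K\bigl(N+\log(1+j)+j^2\mathbf 1\{\text{exceptional}\}\bigr).\tag{13}$$

Given the past before gap $i$, the geometric law gives

$$\Pr(J_i\le j_i\le J_i+n_0)\le Kp,\qquad \mathbb E[j_i^2;J_i\le j_i\le J_i+n_0]\le K\min\{1/p,\ p(1+J_i)^2\}.\tag{14}$$

Summing over $i$, any start satisfies

$$\mathbb E\ell\ge-K/p,\qquad \Pr(\text{end not flat})\le Kp.\tag{15}$$

Let $W(\zeta,v)$ be the largest ordering time of the image of $(\zeta,v)$ under $F_cF^{n-1}$, over $1\le n\le T$ and all burst values $c$. Thus $J_1\le W$.

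For a flat start, use (11) when $N=0$, and (8), (13), and (14) otherwise. Exceptional wakes with $N\ge2$ cost $O(p^2)\cdot K/p$. For every $m$, we obtain

$$\Pr(\text{end not flat})\le Kp^2,\tag{16}$$

$$\mathbb E\ell\ge\chi-\sigma_1-Kp\log(1/p)-Kp^2(1+m)^2-K\mathbf 1\{W>m\}.\tag{17}$$

*Step 4: critical phases are rare.* Let $W_{\rm end}$ be the value of $W$ at the end of a cycle. We claim that

$$\lim_{m\to\infty}\ \limsup_{p\downarrow0}\ \sup_{\zeta\in\Sigma,\ v\ne0}\Pr(W_{\rm end}>m)=0.\tag{18}$$

The function $\Phi_c(t)=\tau(F_c\gamma(t))$ is analytic and tends to $-\infty$ as $t\to\infty$. Its critical points are therefore isolated. Let $Z$ be the finite set of $t\in[R-2,R+1]$ with $\Phi_c'(t-n+1)=0$ for some burst value $c$ and some $1\le n\le T$. Let $Z_\alpha$ be its open $\alpha$-neighborhood. By Lemma 3(c) and compactness, $W$ is bounded near

$$\{(\gamma(t),\gamma'(t)):t\in[R-2,R+1]\setminus Z_\alpha\}.$$

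With probability $1-o(1)$, uniformly in the start, all of the following hold:

- The first gap satisfies $j_0\ge p^{-1/2}$, so $N=0$.
- The wake is not exceptional.
- No burst occurs in the $O(p^{-1/4})$ cooling steps that start below height $p^{-1/4}$.

On this event, apply Lemma 4 down to height $p^{-1/4}$ and then (7). The end state is $\gamma(t)+o(1)$, and the end vector is a multiple of $\gamma'(t)+o(1)$. Here $t\in[R-2,R+1]$ differs from the peak value of $x$ by an integer. By (5),

$$t\equiv\beta j_0-\nu\log j_0+b+o(1)\pmod1,\qquad \nu=2+\tfrac25\beta,\quad b=\log6+\beta\tau(\zeta).\tag{19}$$

Condition on $\beta$. The $k$th Fourier coefficient of the law of $\beta j_0-\nu\log j_0+b$ modulo one has modulus

$$\Bigl|\sum_{n\ge1}p(1-p)^{n-1}e^{2\pi ik\beta n}(pn)^{-2\pi ik\nu}\Bigr|.$$

If $k\beta\notin\mathbb Z$, summation by parts bounds this by $O_k(p\log(1/p))$. If $k\beta\in\mathbb Z$, it tends to $|\Gamma(1-2\pi ik\nu)|$, because $pj_0$ converges to a unit exponential variable. These limits are summable in $k$.

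Hence every weak limit of these laws, with $b$ allowed to vary, has a density bounded by one constant. The limiting probability that $t\in Z_\alpha$ is thus $O(\alpha)$. Letting $\alpha\downarrow0$ proves (18).

*Step 5: summation.* By (15) and (16), given $\mathcal F_{i-3}$, cycle $i$ has a nonflat start with probability $O(p^2)$. By (15), such starts cost $O(p)$ in expectation. Combine (17) and (18), letting first $p\downarrow0$ and then $m\to\infty$. This gives, uniformly in $i\ge3$ and in the history,

$$\mathbb E[\ell_i\mid\mathcal F_{i-3}]\ge\chi-\sigma_1-o(1).$$

The strong law gives the same lower bound for the long-run average of $\ell_i$, and (12) gives the upper bound. By (9), the average cycle length is $(1+\mathbb E\beta+o(1))/p$. An unfinished cycle contributes only $O(L_i^2)=o(i)$. Since $\sigma_1<\sigma$, Proposition 2 follows. ∎

## Appendix D: The Forgetting Threshold

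This appendix passes from tangent vectors to pairs of runs. Let $\mathcal O_H$ be the open set of pairs in which one state has $x>H$ and the other has $x<-H$.

### A. Steering a pair

**Lemma 5.** *Let $\zeta\ne\tilde\zeta$.*

- *(a) If $\chi>\sigma$, then for every $H$ some word takes the pair into $\mathcal O_H$.*
- *(b) If $\chi<-\sigma$, words take both states arbitrarily close to a common point of $\gamma([0,1])$.*

*Proof:* Choose a burst size with $\log\beta>\sigma$ in (a), and with $\log\beta<-\sigma$ in (b). A *probe* is a gap of $n$ bins ending in this burst. Let $\delta$ be the difference of the clocks.

As $n\to\infty$, both peaks tend to infinity, and by (5) the difference of the states after the probe tends to $(\beta\delta,\delta/3)$. If $\delta\ne0$, Proposition 1 shows that a sufficiently long probe multiplies $|\delta|$ by a factor between $\beta e^{-\sigma}$ and $\beta e^\sigma$.

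If $\delta=0$, a long probe still separates the clocks. Either the difference of the two silent orbits is never ordered, or it becomes ordered at some time. In the second case, integrate Lemma 3(b) along the segment joining the states at that time. Since the tangents stay in one quadrant, the difference eventually satisfies $|\xi|\le c_-|\eta|/2$. In both cases the difference is nonzero and (6) applies. Integrating the gradient formula of Proposition 1 between the two peaks then gives a nonzero clock difference.

Repeated probes thus make the peak difference arbitrarily large in (a) and arbitrarily small in (b). Lengthening the last probe makes both peaks $t_1,t_2$ arbitrarily high while their difference converges. By (7), $k$ further empty bins give the states $\gamma(t_i-k)+o(1)$ whenever the $t_i-k$ stay bounded. In (a), choose $k$ near the midpoint of the peaks. In (b), choose $k=\lfloor t_1\rfloor$. ∎

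### B. Proof of Proposition 3, part 1

Fix a reference orbit. By (12), for small $p$, almost surely $\prod_{l\le i}\|M_l\|\le K'e^{-ai}$ for some $a>0$ and a random finite $K'$.

Within distance one of the orbit during cycle $i$, the one-step maps have first and second derivatives at most $e^{KL_i}$. Also $\|M_i\|\ge e^{-KL_i^2}$. Enlarging $K$, a second run at distance $\delta_i\le e^{-KL_i^2}$ at the start of the cycle stays within $e^{KL_i^2}\delta_i$ during it, and

$$\delta_{i+1}\le\|M_i\|\delta_i(1+e^{KL_i^2}\delta_i).$$

Since $\sum_ie^{KL_i^2-ai}<\infty$, induction gives $\delta_{i+1}\le2K'e^{-ai}\delta_1$ when $\delta_1$ is small. Every state therefore has a deterministic neighborhood whose runs all merge with probability at least $1/2$.

Cover $\gamma([0,1])$ by finitely many such neighborhoods. By Lemma 5(b) and continuity, every pair has a neighborhood that a single word maps into one of them. The probability of merging is thus bounded below on compact sets of pairs. By (10), the pair returns infinitely often to a fixed compact set. Lévy's zero-one law now gives merging almost surely. ∎

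### C. Proof of Proposition 3, part 2

Consider the closed set of triples $(\zeta,\tilde\zeta,v)$ with $\|v\|=1$ and $\tilde\zeta-\zeta=\|\tilde\zeta-\zeta\|v$. It includes the diagonal $\zeta=\tilde\zeta$, with arbitrary $v$. Put

$$A_c=\int_0^1DF_c(\zeta+t(\tilde\zeta-\zeta))\,dt.$$

By Lemma 1(a), $A_cv\ne0$. The map to $(F_c\zeta,F_c\tilde\zeta,A_cv/\|A_cv\|)$ is therefore continuous, and the random counts define a Markov chain on triples. Let $\phi=\mathbb E\log\|A_cv\|$, averaged over one count, and let $Q=(1+\|\zeta\|)^2+(1+\|\tilde\zeta\|)^2$. Then $\phi$ is continuous and $|\phi|\le K\sqrt Q$.

Let $\mathcal M$ be the set of stationary probability measures with $\int Q\le2Q_p$ and $\int\phi\le0$. The moment bound gives tightness and uniform integrability of $\phi$, so $\mathcal M$ is weakly compact.

Start from distinct states. We claim that the empirical measures are almost surely tight, with all limit points in $\mathcal M$. Tightness and the moment bound follow from (10). Stationarity follows from the martingale strong law applied to countably many continuous test functions, as in [15].

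For the last condition, the realized terms $\log\|A_cv\|$ sum to the log ratio of the current distance to the initial distance. By (10), this sum is at most $O(\log n)$. It differs from $\sum\phi$ by a martingale with predictable quadratic variation $O(n)$, hence by $o(n)$. Thus every limit point has $\int\phi\le0$.

No $\mu\in\mathcal M$ is concentrated on the diagonal. Otherwise Birkhoff's theorem and Proposition 2 would give

$$\int\phi\,d\mu\ge\frac{p(\chi-\sigma)}{1+\mathbb E\beta}>0.$$

There are countably many words. By Lemma 5(a), one of them sends a set of positive $\mu$-measure into $\mathcal O_H$, and stationarity gives $\mu(\mathcal O_H)>0$. Since $\mathcal O_H$ is open, $\mu\mapsto\mu(\mathcal O_H)$ is lower semicontinuous and has a minimum $\rho>0$ on $\mathcal M$. By the portmanteau theorem, the visits to $\mathcal O_H$ have lower density at least $\rho$. ∎

### D. Proof of Corollary 1

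In $\mathcal A$, $x\to-\infty$ forces $u'\to\infty$. Hence, for large $H$, every burst from a state with $x<-H$ crosses, while no burst from a state with $x>H$ does.

Each bin holds a burst with probability $p$ independently of the past. By Proposition 3 and the strong law, two distinct runs disagree about crossing on a set of bursts of lower density at least $\rho$. At each such burst, the index is wrong for one of the runs. Fatou's lemma gives

$$\liminf_n\{e_n(\zeta)+e_n(\tilde\zeta)\}\ge\rho.$$

So at most one state has $\limsup_ne_n<\rho/2$. ∎

## Appendix E: The Implicit Update

This appendix proves Proposition 4. Here put $d=(u+1)z'$, so that (2) reads

$$x'=x+(u+1)(c-z'),\qquad u'=\frac{u+1}{1+d}.$$

Since $de^d\ge(u+1)z$, we have $du\ge Ye^{-d}$. With $Y_0=\min(Y,1/3)$ and $e^{-d}\ge1-d$,

$$Y'=\frac{du+2d+d^2}{(1+d)^2}\ge Y_0+\frac d{2(1+d)}.$$

Also $x'\ge x-d$ and $d\ge z'$. As in Lemma 1(b), every orbit enters $\mathcal A$ and stays there. If $z'>2c_+$, then $x'<x-c_+$, so eventually $z\le2c_+$ as well.

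After a burst from such a state, either $z'\ge c_-/2$ or

$$x'\ge(u+1)c_-/2-\log\{3u(u+1)\}\ge-K.$$

Since $u'\le1/z'$, all later post-burst states lie in a fixed compact convex subset of $\mathcal A\cap\{z\le2c_+\}$.

Consider a gap of $j$ bins started in this set. By Lemma 2, the silent steps have bounded derivative and end with $u+1\ge j/K$. At the burst, $z'$ is bounded above and away from zero, so $d\ge j/K$ and $u'\le K$. The tangent equations are

$$\xi'=\frac{\xi+(c-z')\eta}{1+d},\qquad \eta'=u'^2\left\{\frac\eta{(u+1)^2}-z'\xi'\right\}.$$

Hence the gap map has Lipschitz constant at most $K/j$. The gaps are i.i.d. geometric, and $\mathbb E\log(K/j)<0$ for small $p$. The strong law gives exponential merging at the bursts. Between bursts, the distance grows by at most a constant factor. ∎

## References

[1] H. Qin and D. Wang, "Exponential wake-up overshoot in explicit Gaussian point-process filters," arXiv:2610.35958, 2026.

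[2] U. T. Eden, L. M. Frank, R. Barbieri, V. Solo, and E. N. Brown, "Dynamic analysis of neural encoding by point process adaptive filtering," *Neural Comput.*, vol. 16, 2004.

[3] L. Fahrmeir, "Posterior mode estimation by extended Kalman filtering for multivariate dynamic generalized linear models," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[4] A. C. Smith and E. N. Brown, "Estimating a state-space model from point process observations," *Neural Comput.*, vol. 15, 2003.

[5] D. Straumann and T. Mikosch, "Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach," *Ann. Statist.*, vol. 34, 2006.

[6] R.-J. Lange, B. van Os, and D. van Dijk, "Implicit score-driven filters for time-varying parameter models," arXiv:2512.02744.

[7] S. Donker van Heel, R.-J. Lange, B. van Os, and D. van Dijk, "Gradient-based filtering under misspecification: Stability and error bounds," arXiv:2502.05021.

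[8] A. J. Krener, "The convergence of the extended Kalman filter," arXiv:math/0212255.

[9] A. Sorokin, "Non-invertibility criteria in some heteroscedastic models," arXiv:1104.3318.

[10] Q. Wang and L.-S. Young, "Strange attractors in periodically-kicked limit cycles and Hopf bifurcations," *Comm. Math. Phys.*, vol. 240, 2003.

[11] A. Blumenthal, J. Xue, and L.-S. Young, "Lyapunov exponents for random perturbations of some area-preserving maps including the standard map," *Ann. of Math.*, vol. 185, 2017.

[12] P. N. Chung, "Stationary measures and orbit closures of uniformly expanding random dynamical systems on surfaces," arXiv:2006.03166.

[13] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[14] P. L. Duren, *Univalent Functions*. Springer, 1983.

[15] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Ann. Math. Statist.*, vol. 31, 1960.
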